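# Simplifying the Analysis of k-Facility Relocation: A Short Proof of the FR2FP Guarantee over the Empty Placement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-facility relocation (k-FR) problem asks how to move at most $k$ of the existing facilities $F$ so that users travel as little as possible. The main theorem of Wang, Li, Wang and Cui gives their greedy algorithm, FR2FP, the ratio $\frac{g}{|F|}(1-\frac1e)$, where $g$ counts the iterations made before the relocation budget runs out. We prove this ratio, and the stronger ratio $1-(1-1/|F|)^g$, from one observation about a single user. The proof needs no submodularity, no auxiliary algorithm and no outside theorem. It measures the distance reduction from the empty placement, where FR2FP starts, and it extends to every baseline that meets the hypotheses of the original argument. Some condition on the baseline is necessary. If the reduction is measured from $F$, as the original paper also claims it can be, the guarantee fails on a five-user instance, and no polynomial-time algorithm has a positive ratio unless P = NP.

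## CCS CONCEPTS

• **Theory of computation → Facility location and clustering**; *Approximation algorithms analysis*.

## KEYWORDS

Facility Relocation, Greedy Algorithm, Approximation Ratio

## 1 INTRODUCTION

Stores and stations that were well placed a decade ago may now be far from the people they serve. The k-FR problem models an operator who can afford to move up to $k$ of them. For this task, Wang *et al.* [9] proposed FR2FP. It starts with no facility and greedily opens $|F|$ locations, at most $k$ of which are new. Their main result [9, Theorem 5.10] is that FR2FP obtains a $\frac{g}{|F|}(1-\frac1e)$ fraction of the optimal distance reduction.

Their proof introduces a relaxed problem and a second algorithm for it. It then argues that the objective is submodular, invokes the theorem of Nemhauser, Wolsey and Fisher [7], shows that the marginal gains decrease, and compares the two executions. We show that all of this can be replaced by one averaging inequality, applied to FR2FP itself.

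The statement needs care, because two baselines for the reduction appear in [9]. The algorithm and the relaxed problem start from the empty set [9, Example 2 and Definition 5.7], whose cost is left unspecified. The explicit formula [9, Equation 2] instead subtracts from the cost of $F$. With that formula the objective can be negative, so the theorem of [7] does not give the claimed ratio, and the claim is in fact false.

Our contributions are the following.

- For the reduction from the empty placement, we give a self-contained proof of the guarantee in a few lines, with a stronger ratio (Theorem 5.1).
- We show that the proof covers every baseline for which the objective is non-negative and submodular, as the original argument requires (Corollary 5.2).
- For the reduction from $F$, we refute the guarantee, state the additive bound that does hold, and rule out every positive ratio in polynomial time unless P = NP (Section 6).

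Section 2 reviews earlier work, and Sections 3 and 4 fix the model. Section 5 contains the proof. Section 6 examines the baseline $F$, and Section 7 concludes.

## 2 RELATED WORK

**Facility relocation.** The replacement of one facility was studied by [8] in Euclidean space and by [10] on road networks with mobile users. FR2FP and its ratio are due to [9]. We know of no later proof of that result.

**Greedy submodular maximization.** [2] proved the $1-1/e$ bound for greedy facility location, measured from a worst-assignment reference value. We borrow that baseline. [7] extended the bound to normalized non-decreasing submodular functions. Bounds of the form $1-(1-1/n)^g$ for constrained or truncated greedy runs are also known [1, 6]. Applying them already shortens the argument of [9]. A complete proof along this route must still verify submodularity and derive the greedy recurrence from it; see [3] for a recent account.

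**Greedy k-median.** The closest work analyzes k-median directly. Hsu and Telgarsky [5, Lemma 2.1] obtain the same recurrence by partitioning the users into the clusters of a reference solution and selecting the cluster of largest excess cost. Young [11, Section 6] obtains it in expectation, by opening a random facility of a fractional solution. Our inequality (2) is Young's calculation specialized to an integral solution and written as a sum. Thus neither the recurrence nor the averaging idea is new. What we add is that this bare form suffices for the whole FR2FP theorem, together with the correction of its baseline.

## 3 PRELIMINARIES

Let $F$ and $C$ be the disjoint finite sets of existing and candidate locations. Put $L=F\cup C$ and $n=|F|$, and let the budget satisfy $1\le k\le n$.

Each mobile user appears at random at one of finitely many reference locations. Let $R$ be the set of all reference locations, and let $p(r)\ge 0$ be the expected number of users at $r$. Let $d(r,l)$ be the network distance from $r\in R$ to $l\in L$. We assume that these distances are finite, but we use neither symmetry nor the triangle inequality.

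For non-empty $X\subseteq L$, let $d(r,X)=\min_{l\in X}d(r,l)$. When nothing is open, a user is charged the distance to the farthest location, so $d(r,\emptyset)=\max_{l\in L}d(r,l)$. By linearity of expectation, the **expected total distance** is
$$D(X)=\sum_{r\in R}p(r)\,d(r,X).$$
Enlarging $X$ cannot increase $d(r,X)$, and hence cannot increase $D(X)$.

## 4 PROBLEM DEFINITION

We describe a relocation by the set $H$ of locations that are open afterwards. It closes $F\setminus H$ and opens $H\cap C$.

**Definition 4.1.** A set $H\subseteq L$ is **feasible** if $|H|=n$ and $|H\cap C|\le k$. The **k-FR problem** is to find a feasible set minimizing $D(H)$.

**Definition 4.2.** For a number $B$, called the **baseline**, the **distance reduction** of $X$ is $\omega(X)=B-D(X)$.

The optimal sets do not depend on $B$, but approximation ratios do. The choice $B=D(\emptyset)$ gives the reduction from the empty placement. Any larger charge for unserved users corresponds to some $B\ge D(\emptyset)$. We return to the choice $B=D(F)$ in Section 6.

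## 5 ANALYSIS OF FR2FP

### 5.1 The Algorithm

Algorithm 1 restates FR2FP. Ties are broken arbitrarily.

> **Algorithm 1: FR2FP [9]**
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,\dots,n-1$, set $S_{t+1}=S_t\cup\{l\}$, where $l$ minimizes $D(S_t\cup\{l\})$. The minimum is over $L\setminus S_t$ if $|S_t\cap C|<k$, and over $F\setminus S_t$ otherwise.
> 3. Return $S=S_n$.

As in the proof of [9, Lemma 5.9], let $g$ be the number of iterations up to and including the one that selects the $k$-th candidate. Put $g=n$ if there is no such iteration. Then $k\le g\le n$. The budget does not restrict the first $g$ choices, so
$$D(S_{t+1})\le D(S_t\cup\{h\})\qquad\text{for all } t<g \text{ and } h\in L. \tag{1}$$
For $h\in S_t$, this just says that $D$ does not increase.

### 5.2 Theoretical Study

**Theorem 5.1.** *Let $B\ge D(\emptyset)$, and let $S$ be the output of FR2FP. For every $H\subseteq L$ with $|H|=n$, and in particular for an optimal solution of k-FR,*
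$$\omega(S)\ \ge\ \Big(1-\big(1-\tfrac1n\big)^{g}\Big)\,\omega(H)\ \ge\ \frac gn\Big(1-\frac1e\Big)\,\omega(H).$$

*Proof.* Let $t<g$ and $r\in R$, and consider the $n$ numbers $d(r,S_t\cup\{h\})$ with $h\in H$. The one in which $h$ is nearest to $r$ is at most $d(r,H)$, and the other $n-1$ are at most $d(r,S_t)$. Summing over $h$ and $r$ with weights $p(r)$, and using (1),
$$n\,D(S_{t+1})\ \le\ \sum_{h\in H}D(S_t\cup\{h\})\ \le\ D(H)+(n-1)\,D(S_t). \tag{2}$$
Hence $D(S_{t+1})-D(H)\le(1-\frac1n)\big(D(S_t)-D(H)\big)$. As $S\supseteq S_g$, applying this $g$ times gives
$$D(S)-D(H)\ \le\ \big(1-\tfrac1n\big)^{g}\,\big(D(\emptyset)-D(H)\big). \tag{3}$$
The left side equals $\omega(H)-\omega(S)$, and $0\le D(\emptyset)-D(H)\le\omega(H)$. This proves the first inequality. The second follows from
$$\big(1-\tfrac1n\big)^g\ \le\ e^{-g/n}\ \le\ 1-\tfrac gn\big(1-\tfrac1e\big),$$
where the last step holds because the convex function $e^{-x}$ lies below its chord on $[0,1]$. □

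### 5.3 Comparison with Earlier Proofs

**Strength.** The argument of [9] uses the theorem of [7] for a non-negative, non-decreasing submodular function [9, Definition 5.1 and Lemma 5.2]. Here *submodular* means that the gain from adding a new element does not increase as the set grows. The next statement shows that our convention for $D(\emptyset)$ loses no case in which those hypotheses hold.

**Corollary 5.2.** *Let $B$ be any number. Suppose that $\omega$ is a non-negative submodular function on the subsets of $L$, with $\omega(X)=B-D(X)$ for all non-empty $X$. Then the inequalities of Theorem 5.1 hold.*

*Proof.* Redefine $D(\emptyset)$ as $B-\omega(\emptyset)$, which is at most $B$. The execution of FR2FP is unchanged, and so is the proof of (2) for $t\ge1$. For $t=0$, the right inequality of (2) reads
$$\omega(H)-\omega(\emptyset)\le\sum_{h\in H}\big(\omega(\{h\})-\omega(\emptyset)\big).$$
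This follows from submodularity on adding the elements of $H$ one at a time. So (3) holds. The remaining steps need only $D(\emptyset)-D(H)\le\omega(H)$ and $\omega(H)\ge0$, and both still hold. □

**Simplicity.** The proof of Theorem 5.1 drops the relaxed problem, the second algorithm, the ordering of the gains and the appeal to [7], all of which are used in [9].

It is also shorter than the textbook route [3, 6, 7]. To reach (2), that route proves diminishing returns for all pairs of nested sets, passes from $H$ to $S_t\cup H$, telescopes over the elements of $H$, and bounds each term. The first two sentences of our proof replace these four steps.

The saving over an adaptation of [5] or [11] is smaller. We need no partition into clusters, no fractional solution and no derandomization.

## 6 FURTHER STUDY OF THE BASELINE IN [9]

Write $\Delta(X)=D(F)-D(X)$ for the reduction from the existing facilities. Through its Equation 2 and Corollary 1, [9] also asserts the ratio $\frac gn(1-\frac1e)$ for $\Delta$. However, the non-negativity shown in [9, Theorem 5.4] concerns $X\mapsto D(F)-D(F\cup X)$, where all of $F$ stays open. FR2FP does not keep $F$ open, and it can end with a placement worse than $F$.

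**Example 1.** *Take a straight two-way road with five static users: two at position 0, one at 5, and two at 10. Let $F=\{1,10\}$, $C=\{0,5\}$ and $k\in\{1,2\}$. By Table 1, FR2FP first selects 5. It then reaches total distance 10, however ties are broken. The existing placement has total distance 6, and the optimal feasible set $\{0,10\}$ has total distance 5. Thus $\Delta(S)=-4$, whereas the optimum has $\Delta=1$. No positive ratio holds for $\Delta$.*

*In contrast, $D(\emptyset)=45$. Measured from the empty placement, FR2FP obtains 35 out of a possible 40, in agreement with Theorem 5.1.*

**Table 1: Total distances in Example 1**

| $X$ | {0} | {1} | {5} | {10} | {0,1} | {0,5} | {1,5} | {5,10} | {1,10} | {0,10} |
|---|---|---|---|---|---|---|---|---|---|---|
| $D(X)$ | 25 | 24 | 20 | 25 | 22 | 10 | 12 | 10 | 6 | 5 |

What does hold for $\Delta$ is the ratio with an additive loss.

**Corollary 6.1.** *Let $\alpha=1-(1-1/n)^g$. For every feasible $H$, the output $S$ of FR2FP satisfies*
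$$\Delta(S)\ \ge\ \alpha\,\Delta(H)-(1-\alpha)\big(D(\emptyset)-D(F)\big).$$

*Proof.* Substitute $D(S)=D(F)-\Delta(S)$ and $D(H)=D(F)-\Delta(H)$ into (3). □

Changing the algorithm is unlikely to restore a purely multiplicative guarantee, as a standard repeated-improvement argument shows.

**Theorem 6.2.** *Unless P = NP, no polynomial-time algorithm for k-FR, with $k$ part of the input, finds a feasible set with $\Delta>0$ whenever one exists. In particular, none guarantees a positive ratio for $\Delta$, even a ratio that depends on the instance.*

*Proof.* It is NP-complete to decide whether a connected graph on $N$ vertices has a dominating set of a given size $k<N$, that is, a set of $k$ vertices that contains or is adjacent to every vertex [4]. Turn each edge into a two-way road of length 1, and put one static user on each vertex. Every set $X$ of $k$ vertices has $D(X)\ge N-k$, with equality exactly when $X$ is dominating.

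Suppose the algorithm exists. Let $F$ be any $k$ vertices and let $C$ be the others, so that every set of $k$ vertices is feasible. Run the algorithm. As long as it achieves $\Delta>0$, replace $F$ by its output and $C$ by the complement, and run it again.

The value $D(F)$ is an integer in $[0,N^2]$ that drops with each replacement, so there are at most $N^2+1$ runs. The final $F$ minimizes $D$ over all sets of $k$ vertices. Testing whether $D(F)=N-k$ therefore decides the dominating set problem in polynomial time. □

## 7 CONCLUSION

When the reduction is measured from the empty placement, the FR2FP guarantee follows from one fact. Among the $n$ facilities of an optimal solution, one serves a given user as well as that solution does, and opening any other does the user no harm. This gives the ratio $1-(1-1/n)^g$, and hence the ratio of [9], and the proof extends to every baseline that meets the hypotheses of the original argument. When the reduction is measured from the existing facilities, the multiplicative guarantee is false, and Corollary 6.1 takes its place.
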